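# Strategic Semantic Compression When the Decoder Pays for Compute: A Coding Theorem and the Exact Gaussian Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strategic compression of an i.i.d. source when the decoder chooses how much of the message to process. The encoder commits to a possibly randomized block code. The decoder minimizes its own distortion plus a known price for each nat of information it extracts from the message.

For finite alphabets and arbitrary objectives, under a nondegeneracy assumption, we give a single-letter, convex characterization of the outcomes the encoder can induce at large blocklength. For vector Gaussian sources with quadratic objectives, we reduce the problem exactly to posterior covariance design with one new convex constraint.

In the Gaussian model without a rate limit, linear-Gaussian signals are strictly suboptimal whenever communication benefits the encoder. With aligned distortions, coding beats full disclosure by a factor of at most $e$ in excess distortion, and this factor is reached as the price vanishes. For a white Gaussian source, we also determine all distortion-versus-compute curves that codes of a given finite rate can generate.

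## I. Introduction

A system with expensive inference does not process everything it receives. It extracts what is worth the cost according to its own objective. An encoder that talks to such a system must therefore decide what to reveal and also make the message worth reading.

Akyol [1] treats misaligned objectives and limited compute through the posterior covariance. In the strategic part of that work, the decoder forms the exact MMSE estimate at no cost. In the part on compute, each inference step extracts a bounded amount of mutual information, and the total budget is spent to suit the encoder's objective. The decoder's weight matrix appears in neither solution. Approximate decoders and explicit energy models are left open [1, Sec. VI-E].

In this paper the decoder controls the compute and pays for it. This is persuasion of a rationally inattentive receiver, for which explicit solutions are known in special cases [8]–[11]. The difficulty is that the decoder's best response solves a rate–distortion problem whose source is the encoder's codebook. Two codes with the same rate and the same posterior covariance can be read very differently.

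We show that at large blocklength this dependence reduces to one inequality. Let $Z$ be the encoder's observation, $A$ the intended action, $d$ the decoder's distortion, and $\lambda$ the price per nat. The inequality is

$$
\mathbb E\,d(Z,A)+\lambda I(Z;A)\ \le\ \min_{Z-A-A'}\big\{\mathbb E\,d(Z,A')+\lambda I(A;A')\big\}. \tag{1}
$$

Reading the whole message costs $I(Z;A)$. A partial reading $A'$ costs $I(A;A')$, which in general exceeds the information $I(Z;A')$ that it delivers. Random codes impose this surcharge, and no code can impose a larger one.

The contributions are as follows.

1. For finite alphabets, under Assumption 1, inequality (1) and the usual rate and obedience constraints characterize the attainable outcomes (Theorem 1).
2. We solve the quadratic Gaussian problem for direct, remote, full-information and multimodal encoders (Theorem 2).
3. Without a rate limit, we show when full disclosure and linear-Gaussian signals are suboptimal, and obtain the sharp Gaussian factor $e$ (Corollaries 2–4).
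4. For a white Gaussian source, we characterize the attainable scaling laws of distortion with compute (Theorem 3).

Section II reviews earlier work and Section III states the model. Section IV proves the coding theorems, and Section V derives their consequences. Section VI discusses limitations, and Section VII concludes.

## II. Related Work

### A. Rate–Distortion Theory

We use the dual form of the rate–distortion function and reverse waterfilling [12]. We also use soft covering and the likelihood encoder [13], [14].

The closest technical antecedent is due to Schieler and Cuff [15]. In a secrecy problem, they show that describing a codeword of a random codebook requires either the codebook rate or the rate needed for an i.i.d. sequence. Lemma 2 below is a Lagrangian, multilayer form of this fact. Its tree structure is that of successive refinement [16] and of the generalized random energy model [17].

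### B. Strategic Communication and Bayesian Persuasion

Persuasion with sender commitment was formulated in [3]. For Gaussian states and quadratic objectives, linear signals are optimal [2], [4]. Le Treust and Tomala [5] characterize block persuasion under a capacity constraint, and [1] gives the vector Gaussian formulas. In all these works the receiver processes the message for free. That linking many copies of a problem can relax incentive constraints is known from [18].

### C. Rational Inattention

Mutual information as a processing cost was introduced by Sims [6]; see also [7]. Bloedel and Segal [8] charge the receiver for information about the message, as we do, and analyze binary actions.

Lipnowski, Mathevet and Wei [9] charge for information about the state. They show that a benevolent sender should disclose a single binary state fully, but may gain by withholding information about richer states. They treat a quadratic attention cost in [10], and Wei [11] treats a binary model with conflicting interests. Receivers with an exogenous noisy response rule form a separate line of work; see, for example, [19].

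### D. Summary

The attention models above concern a single decision, while the coding theorems for persuasion assume free inference. To our knowledge, (1) gives the first single-letter characterization of block persuasion when the decoder chooses and pays for its own inference.

## III. Problem Formulation

*Notation:* Logarithms are natural, and $\preceq$ is the Loewner order. Scalar functions act on symmetric matrices through their eigenvalues. We write $x_+=\max\{x,0\}$. Distances between laws are in total variation.

Let $(X_t,\Theta_t,Z_t)$ be i.i.d. Here $X_t$ is the decoder's target, $\Theta_t$ is the encoder's semantic variable, and $Z_t$ is the encoder's observation. Fix $R\in(0,\infty]$ and $\lambda>0$.

An *encoder* is a Markov kernel from $Z^n$ to a message $M$ with at most $e^{nR}$ values. If $R=\infty$, the message space is any standard Borel space. A *decoder* is a kernel from $M$ to an action sequence $A^n$.

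By conditioning on $Z_t$, we write the decoder's and encoder's losses as $d(z,a)$ and $d_e(z,a)$. Their expected time averages are $D_d$ and $D_e$. The *outcome* is the law of $(Z_T,A_T)$, where $T$ is uniform on $\{1,\dots,n\}$ and independent of everything else.

The decoder knows the encoder and minimizes

$$
D_d+\lambda\iota,\qquad \iota:=\tfrac1n I(M;A^n). \tag{2}
$$

This puts a price on the compute measure of [1, Sec. V-B]. Suppose a layered decoder starts from $H^{(0)}$ independent of $M$ and produces $A^n$ from its last layer. The chain rule gives $\sum_\ell I(M;H^{(\ell+1)}\mid H^{(\ell)})\ge I(M;A^n)$, and one layer attains equality.

A decoder is an *$\varepsilon$-best response* if it is within $\varepsilon$ of the infimum of (2). We call $D_e^\star(R,\lambda)$ the *value* if for every $\delta>0$ there is $\varepsilon>0$ with two properties:

- For every $n$ and every encoder, each $\varepsilon$-best response has $D_e\ge D_e^\star-\delta$.
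- For all large $n$, some encoder has $D_e\le D_e^\star+\delta$ against every $\varepsilon$-best response.

The value thus does not depend on how ties are broken.

**The Gaussian model.** Let $(X,\Theta,Z)$ be centered and jointly Gaussian, with $X,\Theta\in\mathbb R^k$. The losses are $(X-\hat X)^\top W_d(X-\hat X)$ and $(\Theta-\hat X)^\top W_e(\Theta-\hat X)$, with $W_d,W_e\succ0$. This includes $\Theta=BX+V$ and every observation regime of [1].

Whiten the observation so that $Z\sim\mathcal N(0,I)$. Write $\mathbb E[X|Z]=G_XZ$ and $\mathbb E[\Theta|Z]=G_\Theta Z$, and define

$$
\Gamma=W_d^{1/2}G_X,\qquad \Omega=\Gamma^\top\Gamma,\qquad
S=G_\Theta^\top W_eG_X+G_X^\top W_eG_\Theta-G_X^\top W_eG_X .
$$

With the action $A=W_d^{1/2}\hat X$, the decoder's loss is

$$
d(z,a)=c_d+\|\Gamma z-a\|^2,\qquad c_d=\operatorname{tr}(W_d\Sigma_{X|Z}).
$$

Let $\omega_i$ be the eigenvalues of $\Omega$. Let $D_0=\operatorname{tr}(W_e\Sigma_\Theta)$ be the encoder's distortion when nothing is sent.

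Suppose $H$ is generated from $Z^n$, and $\hat Z_t=\mathbb E[Z_t|H]$ has time-averaged error covariance $K$. By orthogonality, the estimate $\hat X_t=G_X\hat Z_t$ gives

$$
D_d=c_d+\operatorname{tr}(\Omega K),\qquad D_e=D_0-\operatorname{tr}\big(S(I-K)\big). \tag{3}
$$

## IV. Main Results

We first construct codes that are expensive to read in part. We then prove the finite-alphabet and Gaussian theorems.

### A. Codes That Resist Partial Reading

For $\nu>0$ and $q\ge0$, let

$$
\phi_\nu(q)=\min_{s\ge0}\{qe^{-2s}+2\nu s\}=
\begin{cases}q,&q\le\nu,\\ \nu+\nu\log(q/\nu),&q>\nu.\end{cases} \tag{4}
$$

This is the least cost of tracking a Gaussian variable of variance $q$ at price $2\nu$. It is concave in $q$ and nondecreasing in both $q$ and $\nu$. The first lemma is classical rate–distortion duality [12].

**Lemma 1.**

(a) *Let $U$ and the action set be finite, and let $\ell$ be a real-valued loss. Every kernel minimizing $\mathbb E\,\ell(U,A')+\lambda I(U;A')$ has the form $q(a)e^{(f(u)-\ell(u,a))/\lambda}$, where $q$ is its output law. The minimum equals $\mathbb Ef(U)$, and $\mathbb E\,e^{(f(U)-\ell(U,a))/\lambda}\le1$ for every $a$.*

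(b) *Let $Y\sim\mathcal N(0,Q)$ and $\lambda=2\nu$. There is a quadratic polynomial $f$ with $\mathbb Ef(Y)=\operatorname{tr}\phi_\nu(Q)$ and $\mathbb E\,e^{(f(Y)-\|Y-a\|^2)/\lambda}\le1$ for every $a$.*

*Proof.* (a) Write $I(U;A')=\min_q\mathbb E\,D(P_{A'|U}\|q)$ and minimize over the kernel first. This gives the stated form, with $f(u)=-\lambda\log\sum_aq(a)e^{-\ell(u,a)/\lambda}$. The optimal $q$ minimizes $\mathbb Ef(U)$. Differentiating toward the point mass at $a$ gives the inequality.

(b) Diagonalize $Q$ and add the following functions over the coordinates. For variance $q>\nu$, take $f(y)=\nu\log(q/\nu)+\nu y^2/q$; the exponential moment equals one. For $q\le\nu$, take $f(y)=y^2$; the exponential moment equals $\exp\{a^2(q-\nu)/(2\nu^2)\}\le1$. ∎

Let $Z$ and $U=(U_1,\dots,U_L)$ be either finite-valued, or jointly Gaussian with $\Sigma_{Z|U}\succ0$. Choose rates $0=r_0<r_1<\dots<r_L$ with

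$$
r_j>I(Z;U_1,\dots,U_j),\qquad 1\le j\le L .
$$

Form a tree in which each node of depth $j-1$ has $\lfloor e^{n(r_j-r_{j-1})}\rfloor$ children. The number $N_j$ of nodes of depth $j$ satisfies $nr_j-O(1)\le\log N_j\le nr_j$.

Label each node of depth $j$ with an $n$-sequence drawn letter by letter from $P_{U_j|U_1,\dots,U_{j-1}}$, given the labels of its ancestors. Use fresh randomness at each node. For a leaf $m$, let $u(m)=(u_t(m))_{t\le n}$ collect the labels along its path.

Fix a loss $\ell(u,a)\ge0$. A *certificate at price $\lambda$* consists of integrable functions $f_0,\dots,f_L$ such that

$$
\mathbb E\big[e^{(f_j(U)-\ell(U,a))/\lambda}\,\big|\,U_1,\dots,U_j\big]\le1\quad\text{for all } j \text{ and } a. \tag{5}
$$

**Lemma 2.** *Fix finitely many certificates, possibly at different prices, and finitely many integrable test functions $\psi(u)$. Fix sets $\mathcal A_n$ of action sequences with $\log|\mathcal A_n|=O(n\log n)$. There are labeled trees, and encoders whose message is a leaf, with the following properties as $n\to\infty$.*

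(a) *The law of $(M,Z^n)$ is within $o(1)$ of the law $\mathbb Q$ under which $M$ is uniform and $Z^n\sim\prod_tP_{Z|U=u_t(M)}$.*

(b) *Uniformly over messages that are sent, $\frac1n\sum_t\psi(u_t(m))=\mathbb E\psi(U)+o(1)$.*

(c) *For each certificate and its price $\lambda$, uniformly over decoders with values in $\mathcal A_n$,*

$$
\Delta+\lambda\iota\ \ge\ \min_{0\le j\le L}\{\lambda r_j+\mathbb Ef_j(U)\}-o(1),
\qquad \Delta:=\frac1n\sum_t\mathbb E\,\ell(u_t(M),A_t). \tag{6}
$$

*Proof.* *Step 1: soft covering.* Let

$$
\varrho_j(z^n,u^n)=\prod_t\frac{dP_{Z|U_1,\dots,U_j}}{dP_Z}(z_t\mid u_t).
$$

For fixed $z^n$, the conditional mean of $\varrho_L$ given the first $j$ layers is $\varrho_j$, and $\varrho_0=1$. The density of $\mathbb Q_{Z^n}$ with respect to $P_Z^n$ is the average of $\varrho_L(z^n,u(m))$ over the leaves.

Pick $\gamma_j$ strictly between $I(Z;U_1,\dots,U_j)$ and $r_j$. Set

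$$
\tilde\varrho=\varrho_L\,\mathbf 1\{\varrho_j\le e^{n\gamma_j}\text{ for all }j\ge1\}.
$$

By the law of large numbers, $\varrho_L-\tilde\varrho$ has mean $o(1)$ over the tree and an independent $z^n\sim P_Z^n$.

Fix $z^n$. Leaves whose paths meet only at the root are independent. If the last common ancestor has depth $j\ge1$, then $\mathbb E[\tilde\varrho\tilde\varrho']\le\mathbb E[\tilde\varrho\varrho_j]\le e^{n\gamma_j}$. Such pairs form a fraction at most $1/N_j$ of all pairs. The leaf average of $\tilde\varrho$ therefore has variance at most $\sum_{j\ge1}e^{n\gamma_j}/N_j=o(1)$. Hence the expected distance between $\mathbb Q_{Z^n}$ and $P_Z^n$ tends to zero.

*Step 2: typical leaves.* Call a leaf typical if the empirical means of all the $\psi$ and $f_j$ are within $\delta_n$ of their expectations. If $\delta_n\to0$ slowly enough, the expected fraction of atypical leaves tends to zero.

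*Step 3: a uniform bound on partition functions.* Fix a certificate and $a^n\in\mathcal A_n$. Define

$$
w(m)=e^{-\sum_t\ell(u_t(m),a_t)/\lambda}\,\mathbf 1\{m\text{ typical}\},\qquad
\Xi(a^n)=\sum_mw(m).
$$

By typicality and (5), the conditional mean of $w(m)$ given its first $j$ layers is at most $b_j:=e^{-n(\mathbb Ef_j(U)-\delta_n)/\lambda}$. Put $b=\max_j(N_L/N_j)b_j$.

Fix leaves $m_1,\dots,m_i$ and condition on all labels along their paths. Every leaf has a deepest ancestor on these paths, which may be the root or the leaf itself. There are at most $1+iL$ possible ancestors.

An ancestor of depth $j$ accounts for at most $N_L/N_j$ leaves. Each has conditional mean weight at most $b_j$, because its remaining labels are fresh. So the conditional mean of $\Xi$ is at most $(1+iL)b$. Multiply by $w(m_1)\cdots w(m_i)$ and sum over these leaves to get

$$
\mathbb E\,\Xi^{i+1}\le(1+iL)\,b\,\mathbb E\,\Xi^i,\qquad\text{and hence}\qquad \mathbb E\,\Xi^n\le(nLb)^n .
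$$

By Markov's inequality and a union bound, with probability at least $1-2^{-n}$,

$$
\max_{a^n\in\mathcal A_n}\Xi(a^n)\le2nL|\mathcal A_n|^{1/n}\,b=e^{o(n)}b. \tag{7}
$$

*Step 4: the encoder.* Fix trees for which the errors in Steps 1 and 2 vanish and (7) holds for every certificate. Draw $M$ from $\mathbb Q(\cdot\mid Z^n)$. If this law is undefined or the leaf drawn is atypical, send a fixed typical leaf. This gives (a) and (b).

Since $M$ is within $o(1)$ of uniform, $H(M)\ge\log N_L-o(n)$. Since $M$ is always typical, Gibbs' inequality gives, for each $a^n$,

$$
H(M\mid A^n=a^n)-\tfrac1\lambda\,\mathbb E\Big[\sum_t\ell(u_t(M),a_t)\,\Big|\,A^n=a^n\Big]\le\log\Xi(a^n).
$$

Averaging and using (7) gives $n(\Delta+\lambda\iota)\ge\lambda\log(N_L/b)-o(n)$, which is (6). ∎

The next lemma deals with unbounded actions and losses.

**Lemma 3.** *In the Gaussian model, let $(Z,U)$ be centered and jointly Gaussian. Put $\bar z(u)=\mathbb E[Z|U=u]$, $K=\Sigma_{Z|U}\succ0$, and $\ell(u,a)=\|\Gamma\bar z(u)-a\|^2$. Include the entries of $uu^\top$ among the test functions. The codes of Lemma 2 can be chosen so that (6) holds for all decoders and*

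$$
\tfrac1n\sum_t\mathbb E\big\|\mathbb E[Z_t|M]-\bar z(u_t(M))\big\|^2\to0. \tag{8}
$$

*Moreover, uniformly over decoders,*

$$
D_d=c_d+\operatorname{tr}(\Omega K)+(1+o(1))\Delta+o(1). \tag{9}
$$

*Proof.* By Lemma 2(b), all sent sequences $(\Gamma\bar z(u_t(m)))_t$ lie in a ball of radius $C\sqrt n$ in $\mathbb R^{kn}$. Let $\mathcal A_n$ be a net of this ball with mesh one and size at most $(1+2C\sqrt n)^{kn}$. Project $A^n$ onto the ball and round it to the net. This raises $\Delta$ by at most $O(n^{-1/2})$ and does not raise $\iota$. Thus (6) extends to all decoders.

Let $\beta(M)=\mathbb E[Z^n|M]-\bar z(u(M))$, with $\bar z$ applied letter by letter. Let $v(M)$ be a unit vector in its direction, chosen arbitrarily when $\beta(M)=0$ or the message is never sent. Set

$$
\xi=n^{-1/2}\langle Z^n-\bar z(u(M)),\,v(M)\rangle .
$$

Under $\mathbb Q$, $\xi$ has mean zero and variance $O(1/n)$. By Lemma 2(a), $\xi\to0$ in probability under the true law as well. Its second moment is bounded, so $n^{-1/2}\mathbb E\|\beta\|=\mathbb E\xi\to0$. By Jensen's inequality, $n^{-1/2}\|\beta\|$ has a bounded fourth moment. This proves (8).

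By (8) and Lemma 2(b), the average covariance of $\mathbb E[Z_t|M]$ tends to $I-K$. Split $\Gamma Z_t-A_t$ orthogonally at $\Gamma\,\mathbb E[Z_t|M]$ and apply (8) to the second part. This gives (9). ∎

### B. Finite Alphabets: A Single-Letter Characterization

Let $Z$ take finitely many values, each with positive probability, and let the action set be finite. For a joint law $P$ of $(Z,A)$ with marginal $P_Z$, the slack in (1) is

$$
\sigma(P)=\min_{P_{A'|A}}\big\{\mathbb E\,d(Z,A')+\lambda I(A;A')\big\}-\mathbb E\,d(Z,A)-\lambda I(Z;A).
$$

Call $P$ *obedient* if

$$
\sum_zP(z,a)\,[d(z,a')-d(z,a)]\ge0\quad\text{for all }a\ne a'. \tag{10}
$$

Define

$$
\mathcal P(R,\lambda)=\{P\text{ obedient}:\ I(Z;A)\le R,\ \sigma(P)\ge0\}.
$$

For a fixed kernel $P_{A'|A}$, the quantity $I(A;A')$ is concave in $P$. With $P_Z$ fixed, $I(Z;A)$ is convex in $P$. Hence $\sigma$ is concave. It is also continuous, so $\mathcal P(R,\lambda)$ is convex and compact.

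**Assumption 1.**

(i) Each action is the unique minimizer of expected $d$ under some belief about $Z$.

(ii) Under full disclosure, the decoder strictly prefers paying some attention to paying none:

$$
F:=\min_P\{\mathbb E\,d(Z,A)+\lambda I(Z;A)\}\ <\ d_0:=\min_a\mathbb E\,d(Z,a).
$$

Condition (i) is the usual way to make persuasion independent of tie-breaking. If (ii) fails, a constant action is a best response to every encoder, by (11) below.

**Lemma 4.** *Under Assumption 1, every law $P^*$ attaining $F$ is obedient and has $\sigma(P^*)>0$. Moreover, the laws with $I(Z;A)<R$, $\sigma>0$, and strict inequalities in (10) are dense in $\mathcal P(R,\lambda)$.*

*Proof.* Replacing one action by another cannot raise $I(Z;A)$, so $P^*$ is obedient. For $Z-A-A'$,

$$
\mathbb E\,d(Z,A')+\lambda I(A;A')=\big[\mathbb E\,d(Z,A')+\lambda I(Z;A')\big]+\lambda I(A;A'|Z)\ \ge\ F.
$$

Equality requires $I(A;A'|Z)=0$. By Lemma 1(a), $P^*(\cdot|z)$ has the same support for every $z$. So equality forces the rows of $P_{A'|A}$ on this support to coincide. Then $A'$ is independent of $Z$ and costs at least $d_0>F$, a contradiction. The minimum over $P_{A'|A}$ is attained, so $\sigma(P^*)>0$.

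The best constant action gives an obedient law with $\sigma=0$ and $I(Z;A)=0$. Mixing in a small amount of $P^*$ gives an obedient law $P_1$ with $\sigma>0$ and $I(Z;A)<R$.

For each action $a$, take a belief $\pi_a$ as in (i). For small $\tau>0$, assign the mass $\tau\pi_a$ to $a$. Assign the remainder $P_Z-\tau\sum_a\pi_a$ to an action that is optimal for it. The resulting law satisfies (10) strictly.

Mixing a small amount of this law into $P_1$ gives a law $P_2$ that satisfies all constraints strictly. By convexity, so does $(1-\theta)P+\theta P_2$ for every $P\in\mathcal P(R,\lambda)$ and $\theta\in(0,1]$. ∎

**Theorem 1.** *Let the alphabets be finite.*

(a) *For every $\delta>0$ there is $\varepsilon>0$ such that, for every blocklength and encoder, each $\varepsilon$-best response has its outcome within $\delta$ of $\mathcal P(R,\lambda)$. Outcomes of exact best responses belong to $\mathcal P(R,\lambda)$.*

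(b) *Let Assumption 1 hold. For every $P\in\mathcal P(R,\lambda)$ and $\delta>0$ there is $\varepsilon>0$ such that, for all large $n$, some encoder puts the outcome of every $\varepsilon$-best response within $\delta$ of $P$.*

*In particular, under Assumption 1, for every encoder loss $d_e$,*

$$
D_e^\star(R,\lambda)=\min_{P\in\mathcal P(R,\lambda)}\mathbb E\,d_e(Z,A).
$$

*Proof.* *Achievability:* By Lemma 4, we may assume that $P$ satisfies all constraints strictly. Take $L=1$ and $(Z,U)\sim P$, and let

$$
\ell(u,a)=\mathbb E[d(Z,a)-d(Z,u)\mid U=u].
$$

Then $\ell(u,u)=0$, and $\ell(u,a)\ge\ell_{\min}>0$ for $a\ne u$. Since $\sigma(P)>0$, we can choose $r$ and $\lambda'>\lambda$ with

$$
I(Z;U)<r<R,\qquad \lambda'r\le\min_{P_{A'|U}}\{\mathbb E\,\ell(U,A')+\lambda I(U;A')\}.
$$

The minimum does not decrease when $\lambda$ is raised to $\lambda'$. So Lemma 1(a), at price $\lambda'$, supplies $f_0$ with $\mathbb Ef_0(U)\ge\lambda'r$. Together with $f_1=0$, this is a certificate. Lemma 2 with $r_1=r$ gives, for every decoder,

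$$
\Delta+\lambda'\iota\ge\lambda'r-o(1).
$$

By Lemma 2(a) and (b), $D_d=\mathbb E\,d(Z,U)+\Delta+o(1)$ uniformly over decoders. The decoder $A^n=u(M)$ has $\Delta=0$ and $\iota\le r$. Hence every $\varepsilon$-best response satisfies

$$
\Delta+\lambda\iota\le\lambda r+\varepsilon+o(1).
$$

Subtracting $\lambda/\lambda'$ times the first inequality from the second gives

$$
(1-\lambda/\lambda')\,\Delta\le\varepsilon+o(1).
$$

Now $\Pr\{A_T\ne u_T(M)\}\le\Delta/\ell_{\min}$, and the law of $(Z_T,u_T(M))$ tends to $P$. Taking $\varepsilon$ small proves (b).

*Converse:* Let $P$ be the outcome of an $\varepsilon$-best response. Data processing, independence of the $Z_t$, and convexity give

$$
nR\ge I(M;A^n)\ge I(Z^n;A^n)\ge\sum_tI(Z_t;A_t)\ge nI_P(Z;A). \tag{11}
$$

Replacing every occurrence of $a$ by $a'$ does not increase compute. So the left side of (10) is at least $-\varepsilon$.

Next compose the decoder with a memoryless kernel $P_{A'|A}$. The composite kernel is another admissible decoder, and its distortion is $\mathbb E_P\,d(Z,A')$. Its compute satisfies

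$$
I(M;A'^n)\le I(A^n;A'^n)\le\sum_tI(A_t;A'_t)\le nI_P(A;A'),
$$

where the last step is concavity in the input law. Comparing the two decoders and using (11) gives $\sigma(P)\ge-\varepsilon$.

The compact sets defined by these relaxed constraints decrease to $\mathcal P(R,\lambda)$ as $\varepsilon\downarrow0$. This proves (a). ∎

### C. Gaussian Sources: Posterior Design with an Attention Constraint

Put $\nu=\lambda/2$. For $0\prec K\preceq I$, define

$$
Q_K=\Gamma(I-K)\Gamma^\top,\qquad g(K)=\operatorname{tr}\phi_\nu(Q_K)+\nu\log\det K .
$$

Both terms of $g$ are concave in $K$. The first is at most $\operatorname{tr}\Omega$, so the sets $\{g\ge-\varepsilon\}$ are compact.

**Theorem 2.** *In the Gaussian model, for all $R\in(0,\infty]$ and $\lambda>0$, the value is given by the convex program*

$$
D_e^\star(R,\lambda)=\min_{0\prec K\preceq I}\Big\{D_0-\operatorname{tr}\big(S(I-K)\big):\ \ \tfrac12\log\det K^{-1}\le\min\big\{R,\ \tfrac1\lambda\operatorname{tr}\phi_\nu(Q_K)\big\}\Big\}. \tag{12}
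$$

*Proof.* The second bound in (12) is the condition $g(K)\ge0$.

*Achievability:* Suppose first that $\max_i\omega_i\le\nu$. Then $g(K)\le\nu[\operatorname{tr}(I-K)+\log\det K]$, which is negative unless $K=I$. A constant message attains the resulting value $D_0$.

Otherwise, let $v$ be a unit eigenvector for the largest eigenvalue of $\Omega$. For small $\tau>0$, the matrix $I-\tau vv^\top$ satisfies both bounds strictly. By convexity, it suffices to attain every $K$ that does so.

Take $L=1$, $U\sim\mathcal N(0,I-K)$, and $Z=U+N$ with independent $N\sim\mathcal N(0,K)$. Choose $r$ and $\lambda'>\lambda$ with

$$
\tfrac12\log\det K^{-1}<r<R,\qquad\lambda'r\le\operatorname{tr}\phi_\nu(Q_K).
$$

Apply Lemma 1(b) to $\Gamma U$ at price $\lambda'$ to obtain $f_0$, and set $f_1=0$. Then $\mathbb Ef_0(U)\ge\lambda'r$. By Lemma 3 with $r_1=r$, every decoder satisfies $\Delta+\lambda'\iota\ge\lambda'r-o(1)$.

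Compare an $\varepsilon$-best response with the decoder $A_t=\Gamma u_t(M)$. By (9), it satisfies $\Delta+\lambda\iota\le\lambda r+\varepsilon+o(1)$. As in Theorem 1, $(1-\lambda/\lambda')\Delta\le\varepsilon+o(1)$.

By (8), $\hat X_t$ is then within $O(\sqrt\varepsilon)+o(1)$ of $G_X\mathbb E[Z_t|M]$ in time-averaged root mean square. The average error covariance of $\mathbb E[Z_t|M]$ tends to $K$. So (3) gives the required encoder distortion.

*Converse:* Take an $\varepsilon$-best response to any encoder. Let $\hat Z_t=\mathbb E[Z_t|A^n]$, with error covariance $K_t$ and time average $K$. The Gaussian maximum-entropy bound and concavity of $\log\det$ give

$$
R\ge\iota\ge\tfrac1nI(Z^n;A^n)\ge\tfrac1{2n}\sum_t\log\det K_t^{-1}\ge\tfrac12\log\det K^{-1}. \tag{13}
$$

Put $Y_t=\Gamma\hat Z_t$. By orthogonality,

$$
D_d=c_d+\operatorname{tr}(\Omega K)+\tfrac1n\mathbb E\|Y^n-A^n\|^2 .
$$

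Replacing $A^n$ by $Y^n$ does not increase compute, so the last term is at most $\varepsilon$. Hence $D_e$ is within $O(\sqrt\varepsilon)$ of the expression in (3).

The $Y_t$ have average covariance $Q_K$. Work in its eigenbasis, with eigenvalues $q_i$. If $q_i\le\nu$, set $A'_{t,i}=0$. If $q_i>\nu$, set

$$
A'_{t,i}=\alpha_iY_{t,i}+N_{t,i},\qquad\alpha_i=1-\nu/q_i,\qquad N_{t,i}\sim\mathcal N(0,\alpha_i\nu),
$$

with independent noises. In the second case, the average squared error against $Y_{t,i}$ is $\nu$. By the Gaussian channel capacity bound, that coordinate contributes at most $\frac12\log(q_i/\nu)$ to $\frac1nI(M;A'^n)$.

The total cost (2) of $A'^n$ is therefore at most $c_d+\operatorname{tr}(\Omega K)+\operatorname{tr}\phi_\nu(Q_K)$. Comparing with $A^n$ and using (13) gives $g(K)\ge-\varepsilon$. Let $\varepsilon\downarrow0$ and use compactness. ∎

**Remark 1.** Deleting the second bound in (12) gives the covariance program for a costless MMSE decoder, as in [1]. For finite $R$, its value is preserved *exactly* at all sufficiently small positive prices. Indeed, if its optimizer has $Q_K\ne0$, then $\operatorname{tr}\phi_\nu(Q_K)/\lambda\to\infty$ as $\lambda\downarrow0$. If $Q_K=0$, then $G_X(I-K)=0$, and the value is $D_0$.

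**Remark 2.** Theorems 1 and 2 remain true if the decoder pays for $I(Z^n;A^n)$, which is the convention of [9] with Shannon cost. The converses apply unchanged, since they use only this lower bound on compute and data processing.

For achievability, the two per-letter costs differ by at most $\lambda H(M|Z^n)/n$. Apply (11) with $u(M)$ in place of $A^n$, or (13) with $M$ in place of $A^n$. This gives $I(Z^n;M)\ge nI(Z;U)-o(n)$. The difference is thus at most $\lambda(r-I(Z;U))+o(1)$. We can absorb it into $\varepsilon$ by lowering $r$ while keeping $\lambda'$ fixed.

**Corollary 1.** *Suppose $\Omega=\operatorname{diag}(\omega_i)$, $S=\operatorname{diag}(s_i)$, and $\max_i\omega_i>\nu$. There are multipliers $\eta,\mu\ge0$ for the rate and attention constraints, each zero if its constraint is slack, such that the following $K=\operatorname{diag}(\kappa_i)$ is optimal. If $s_i+\mu\omega_i\le\eta+\mu\nu$, then $\kappa_i=1$. Otherwise $\kappa_i\in(0,1)$ solves*

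$$
s_i+\mu\min\Big\{\omega_i,\ \frac{\nu}{1-\kappa_i}\Big\}=\frac{\eta+\mu\nu}{\kappa_i}.
$$

*Proof.* The matrices $Q_K$ and $\Omega^{1/2}(I-K)\Omega^{1/2}$ have the same nonzero eigenvalues. So (12) is invariant under conjugation of $K$ by diagonal sign matrices, and averaging gives a diagonal optimizer.

The proof of Theorem 2 supplies a strictly feasible point, so the Karush–Kuhn–Tucker conditions apply. Up to a constant, the Lagrangian is

$$
\sum_i\big[s_i\kappa_i-(\eta+\mu\nu)\log\kappa_i-\mu\,\phi_\nu(\omega_i(1-\kappa_i))\big].
$$

Differentiating gives the claim. ∎

The case $\mu=0$ is the semantic waterfilling rule of [1], which never reveals a direction with $s_i<0$. With costly inference, the encoder may reveal such a direction to get the rest of the message read.

For example, take two modes with $\omega_2<\nu<\omega_1$ and $s_2>0$. Then $\kappa_1=1$ forces $\kappa_2=1$, although some feasible point has $\kappa_2<1$. So every optimum has $\kappa_1<1$ when $s_1$ is negative and close to zero.

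## V. Implications in Learning Systems

### A. Full Disclosure and Linear Signals Are Suboptimal

In this subsection $R=\infty$. We begin with an encoder that shares the decoder's distortion but does not bear its compute cost.

**Corollary 2.** *For finite alphabets, let Assumption 1 hold and let $d_e=d$. Then $D_e^\star(\infty,\lambda)$ is strictly smaller than the distortion of every best response to $M=Z^n$.*

*Proof.* A memoryless decoder attains the cost $F$. By (11), the outcome $P^*$ of any best response therefore attains $F$. So $\sigma(P^*)>0$ by Lemma 4.

The support of $P^*(\cdot|z)$ does not depend on $z$. If $P^*$ had distortion $\mathbb E\min_ad(Z,a)$, a single action would be optimal for every $z$. This contradicts $F<d_0$. Mixing in a little of the pointwise optimal rule therefore lowers the distortion, while preserving obedience and $\sigma>0$. ∎

Consider a uniform bit with Hamming distortion. By symmetry and convexity, we may take $P$ to be a binary symmetric channel with error probability $D\le1/2$. With $h_b$ the binary entropy, (1) becomes

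$$
h_b(D)\ge\log\big(1+e^{-(1-2D)/\lambda}\big).
$$

Full disclosure gives $D=1/(1+e^{1/\lambda})$. As $\lambda\downarrow0$, the least solution of the inequality is asymptotic to $\lambda e^{-1/\lambda}$. Coding over many bits thus gains an unbounded factor, although withholding information about one bit gains nothing in the model of [9].

We now turn to the Gaussian model. A *linear-Gaussian signal* is a message that is jointly Gaussian with $Z^n$. This class includes full disclosure and is optimal when inference is free [4].

**Corollary 3.** *Suppose $D_e^\star(\infty,\lambda)<D_0$. Then the infimum of $D_e$ over all blocklengths, all linear-Gaussian signals, and all exact best responses is strictly larger than $D_e^\star(\infty,\lambda)$.*

*Proof.* For such a signal, the vector $(\Gamma\,\mathbb E[Z_t|M])_t\in\mathbb R^{kn}$ is Gaussian, with covariance $C\preceq I_n\otimes\Gamma\Gamma^\top$. A best response $A^n$ equals the conditional mean of this vector given $A^n$. Let $E\preceq C$ be its error covariance.

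Up to a constant, the block cost is at least $\operatorname{tr}E+\nu\log\det(CE^{-1})$, computed on the range of $C$. The unique minimizer is $E=\min\{C,\nu I\}$, and the Gaussian test channel attains this bound. Therefore

$$
\operatorname{Cov}(A^n)=(C-\nu I)_+,\qquad\lambda I(M;A^n)=\nu\sum_j\log(1+x_j/\nu), \tag{14}
$$

where $x_j\in[0,\max_i\omega_i]$ are the $kn$ eigenvalues of $\operatorname{Cov}(A^n)$.

Define $K$ as in the converse of Theorem 2. Then $Q_K$ is the average of the diagonal blocks of $\operatorname{Cov}(A^n)$. Concavity and orthogonal invariance of $\operatorname{tr}\phi_\nu$ give $n\operatorname{tr}\phi_\nu(Q_K)\ge\sum_j\phi_\nu(x_j)$.

The function $\phi_\nu(x)-\nu\log(1+x/\nu)$ is positive for $x>0$ and behaves as $x^2/(2\nu)$ near zero. It is thus at least $c_0x^2$ on $[0,\max_i\omega_i]$, for some $c_0>0$. By (13), (14) and the Cauchy–Schwarz inequality,

$$
g(K)\ge\frac{c_0}n\sum_jx_j^2\ge\frac{c_0}k(\operatorname{tr}Q_K)^2. \tag{15}
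$$

Suppose linear-Gaussian signals approached the value. By compactness, some optimizer $K$ of (12) would satisfy (15). Since the value is below $D_0$, we have $Q_K\ne0$, and hence $g(K)>0$. For the same reason, $v^\top Sv>0$ for some $v$. Then $K-\tau vv^\top$ is feasible and strictly better for small $\tau>0$, a contradiction. ∎

**Corollary 4.** *Let $\Theta=X$ and $W_e=W_d$. Assume $\max_i\omega_i>\nu$, and put $D_G=\sum_i\min\{\omega_i,\nu\}$. Full disclosure gives distortion $c_d+D_G$, and no linear-Gaussian signal does better. Optimal codes satisfy*

$$
\frac{D_G}{e}\le D_e^\star(\infty,\lambda)-c_d<D_G,\qquad
\lim_{\lambda\downarrow0}\frac{D_e^\star(\infty,\lambda)-c_d}{D_G}=\frac1e .
$$

*Proof.* By (14), a linear-Gaussian signal has excess distortion $\operatorname{tr}\Omega-\frac1n\operatorname{tr}(C-\nu I)_+$. By monotonicity of eigenvalues this is at least $D_G$, with equality under full disclosure. Since $c_d+D_G<D_0$, Corollary 3 gives the strict upper bound.

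Here $S=\Omega$, so we may take $K$ diagonal in an eigenbasis of $\Omega$. For $\omega_i>0$, put $\delta_i=\omega_i\kappa_i$ and $m_i=\min\{\omega_i,\nu\}$. Checking the two cases of (4) gives

$$
\phi_\nu(\omega_i-\delta_i)+\nu\log\kappa_i\ \le\ \phi_\nu(\omega_i)+\nu\log\kappa_i\ \le\ m_i\log\frac{e\delta_i}{m_i}\ \le\ e\delta_i-m_i .
$$

Modes with $\omega_i=0$ contribute nonpositive terms to $g$. So $g(K)\ge0$ implies $e\sum_i\delta_i\ge D_G$.

Finally, fix $\theta\in(1/e,1)$. Take $\kappa_i=\theta\nu/\omega_i$ when $\omega_i>0$, and $\kappa_i=1$ otherwise. As $\nu\downarrow0$,

$$
g(K)/\nu\to(1+\log\theta)\operatorname{rank}\Omega>0 .
$$

So the excess distortion $\theta D_G$ is feasible for small $\nu$. Let $\theta\downarrow1/e$. ∎

For a directly observed unit-variance scalar source with $W_d=1$ and $\nu\le1-1/e$, the optimal distortion is the smaller root of $D(1-D)=\nu/e$. At $\nu=0.1$, full disclosure yields $0.1$ and coding yields about $0.038$. The decoder becomes more accurate because the code removes its cheaper ways of reading the source. Its total cost, including compute, is higher.

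### B. The Attainable Scaling Laws of Distortion with Compute

The encoder may face decoders with different prices or budgets. What matters then is the entire curve

$$
D_n(c)=\inf\{D_d:\ I(M;A^n)\le nc\},\qquad c\ge0 .
$$

We characterize its possible limits for a white source.

**Theorem 3.** *Let $Z=X\sim\mathcal N(0,I_k)$, $W_d=I$, and $0<R<\infty$. A function $D$ on $[0,\infty)$ is the pointwise limit of $D_n$ for some sequence of rate-$R$ encoders if and only if:*

1. *$D$ is convex, nonincreasing, constant on $[R,\infty)$, and $D(0)=k$;*
2. *$D(c)\ge ke^{-2c/k}$ for all $c$;*
3. *$e^{2c/k}\,(D(c)-D(R))$ is nonincreasing in $c$.*

*Proof.* *Achievability:* Conditions 1 and 2 make $D$ continuous. Replacing $D$ by $(1-\theta)D+\theta k$ preserves all three conditions and makes the second strict for $c>0$. We first treat this case.

Fix a grid $0=r_0<\dots<r_L=R$. Take independent vectors

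$$
U_j\sim\mathcal N\Big(0,\frac{D(r_{j-1})-D(r_j)}kI\Big),\qquad N\sim\mathcal N\Big(0,\frac{D(R)}kI\Big),
$$

and put $Z=\sum_jU_j+N$. Then $I(Z;U_1,\dots,U_j)=\frac k2\log(k/D(r_j))<r_j$. So Lemmas 2 and 3 apply, with $\bar z(U)=\sum_jU_j$.

A decoder can read the ancestor of $M$ at depth $j$ and output the sum of the first $j$ labels. It has $\iota\le r_j$. By Lemma 2(b) and (9), its distortion tends to $D(r_j)$.

For the matching lower bound, fix a price $\lambda>0$. Apply Lemma 1(b) to $\sum_{i>j}U_i$, which is independent of the first $j$ layers. This gives a certificate. By (4) and condition 3,

$$
\lambda r_j+\mathbb Ef_j(U)=\min_{s\ge0}\big\{(D(r_j)-D(R))e^{-2s/k}+\lambda(r_j+s)\big\}\ \ge\ \min_{c\ge0}\{D(c)-D(R)+\lambda c\}.
$$

For each grid point $r_i>0$ with $D(r_i)>D(R)$, convexity gives a price $\lambda>0$ at which the last minimum is attained at $r_i$. Use these finitely many certificates in Lemma 2. Then (6) and (9) give $\liminf_nD_n(r_i)\ge D(r_i)$. If $D(r_i)=D(R)$, the same bound follows from (9) alone.

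Thus $D_n\to D$ at every grid point. All the curves are nonincreasing, equal $k$ at zero, and are constant beyond $R$. Refining the grid and letting $\theta\downarrow0$ along a diagonal sequence proves achievability.

*Converse:* We show that each $D_n$ satisfies the three conditions, which pass to limits.

Randomizing between decoders gives convexity. Zero compute gives distortion $k$. A budget of $R$ suffices to output $Y=\mathbb E[X^n|M]$. This proves condition 1. Condition 2 is the Gaussian distortion–rate bound.

For condition 3, take a decoder with $\iota\le c$, and put

$$
\rho=\tfrac1n\mathbb E\|Y-A^n\|^2=D_d-D_n(R).
$$

The case $\rho=0$ is immediate. Otherwise, for $s>0$ let $\alpha=1-e^{-2s/k}$ and define

$$
A'^n=A^n+\alpha(Y-A^n)+N',\qquad N'\sim\mathcal N\big(0,\alpha(1-\alpha)\tfrac\rho kI_{kn}\big),
$$

with $N'$ independent of everything else. Then $\frac1n\mathbb E\|Y-A'^n\|^2=(1-\alpha)\rho$. The Gaussian capacity bound gives $I(M;A'^n|A^n)\le ns$, so $I(M;A'^n)\le n(c+s)$. Taking the infimum over decoders yields

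$$
D_n(c+s)-D_n(R)\le e^{-2s/k}\big(D_n(c)-D_n(R)\big).\qquad∎
$$

**Remark 3.** For this source, the exponential law of [1, Thm. 7] is the lower envelope of the attainable curves on $[0,R]$. A successively refinable code attains it. A one-layer random code has the same rate and the same final accuracy, but is less accurate at intermediate budgets. The scaling law is therefore a property of the representation, and the encoder can choose it.

## VI. Discussion and Future Directions

### A. The Role of Code Structure

When inference is free, a test channel and a good code built from it produce the same posterior and are interchangeable. When inference is costly, they differ. A Gaussian signal can be read at any resolution, while a random codeword is cheap to read only in full. For this reason coding helps even without a rate limit.

### B. Modeling Assumptions and Limitations

As in [1], compute is measured by mutual information. The results do not bound running time or circuit size. The converses hold at every blocklength, but achievability is asymptotic and uses randomized encoders with exponentially large codebooks.

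Theorems 1 and 2 assume one decoder with a known linear price and no side information. Theorem 3 covers all prices and budgets at once, but only for a white Gaussian source. For general sources, decoders with different prices may want descriptions that are not nested, and we leave that case open.

## VII. Conclusion

We characterized strategic compression for a decoder that pays for the information it extracts, for nondegenerate finite-alphabet models and for quadratic Gaussian models. Costly inference adds one convex constraint to posterior design: reading the whole recommendation must cost no more than compressing it as a memoryless source. Random codes attain the resulting limit. Without a rate limit, they strictly outperform linear-Gaussian signals in every quadratic Gaussian model where communication benefits the encoder.

## References

[1] E. Akyol, "Semantic rate distortion and posterior design: Compute constraints, multimodality, and strategic inference," arXiv:2602.03949, 2026.

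[2] E. Akyol, C. Langbort, and T. Başar, "Information-theoretic approach to strategic communication as a hierarchical game," *Proc. IEEE*, vol. 105, no. 2, 2017.

[3] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *Amer. Econ. Rev.*, vol. 101, no. 6, 2011.

[4] W. Tamura, "Bayesian persuasion with quadratic preferences," working paper, 2018.

[5] M. Le Treust and T. Tomala, "Persuasion with limited communication capacity," *J. Econ. Theory*, vol. 184, 2019.

[6] C. A. Sims, "Implications of rational inattention," *J. Monetary Econ.*, vol. 50, no. 3, 2003.

[7] F. Matějka and A. McKay, "Rational inattention to discrete choices: A new foundation for the multinomial logit model," *Amer. Econ. Rev.*, vol. 105, no. 1, 2015.

[8] A. W. Bloedel and I. Segal, "Persuading a rationally inattentive agent," working paper, 2021.

[9] E. Lipnowski, L. Mathevet, and D. Wei, "Attention management," *Amer. Econ. Rev.: Insights*, vol. 2, no. 1, 2020.

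[10] E. Lipnowski, L. Mathevet, and D. Wei, "Optimal attention management: A tractable framework," *Games Econ. Behav.*, vol. 133, 2022.

[11] D. Wei, "Persuasion under costly learning," *J. Math. Econ.*, vol. 94, 2021.

[12] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[13] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[14] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

[15] C. Schieler and P. Cuff, "The henchman problem: Measuring secrecy by the minimum distortion in a list," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[16] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, no. 2, 1991.

[17] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, vol. 46, 1985.

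[18] M. O. Jackson and H. F. Sonnenschein, "Overcoming incentive constraints by linking decisions," *Econometrica*, vol. 75, no. 1, 2007.

[19] Y. Feng, C.-J. Ho, W. Tang, and T. Wei, "Less rational, more transparent: Censorship as (robustly) optimal disclosure," arXiv:2611.29456, 2026.
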